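# How Much Confounding Does a Spurious Decomposition Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

A spurious association can be split into contributions by adjusting for its sources one after another. The contributions may cancel, and they change with the order of adjustment. We ask which decompositions can occur at a given strength of confounding. Treatment and outcome are binary, effects are risk differences, and the strength $\Gamma$ is the largest factor by which the confounders change the odds of treatment.

We first find, in closed form, the infimum of $\Gamma$ over all models in which $n$ successive contributions have absolute values summing to $G$. It is at least $1+4Ge^{2G}$ and tends to this value as $n$ grows. We then consider all adjustment sets at once. For covariates that may be dependent and have unrestricted state spaces, the strength needed for a prescribed pattern of signs depends on the pattern only through its longest sequence of Simpson reversals. We determine the required $\Gamma-1$ within a factor of three, for every nonconstant pattern and every margin below $1/2$.

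Independent exogenous sources obey a different law. If a baseline source is allowed, their decompositions form an $\ell_1$ ball of interaction terms, to first order in $\Gamma-1$ and uniformly in the number of sources. At any finite $\Gamma$, the inclusion or omission of $O(\Gamma^4/\epsilon^2)$ sources determines the adjusted effect up to root mean square error $\epsilon$ over all adjustment sets.

## 1 Introduction

When an association between $X$ and $Y$ turns out to be partly spurious, the next question is usually what produced it. Investigators answer by adding confounders to the analysis and recording how the estimate moves. Plečko and Bareinboim [18] gave this practice a non-parametric causal meaning. Their *partial abduction* operation keeps chosen exogenous variables from responding to the evidence $X=x$. Applying it to more and more variables splits the spurious effect

$$P(y\mid x)-P(y\mid do(x))$$

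into one term per source of confounding.

The resulting numbers can behave erratically. In economics, the share credited to a covariate is known to depend on when it is added [12]. In epidemiology, the same data can show an exposure as harmful under some adjustment sets and protective under others [16]. Pearl [17] and Dai and Wang [6] constructed models in which the conclusion reverses with every new covariate. Averaging over orders, as in Shapley attributions of confounding [2], removes the choice of order but does not say how large the averaged terms can be.

For the *net* bias there is a classical theory. Starting with Cornfield et al. [5], it tells us how strong confounding must be to move an estimate by a given amount [8, 19]. It also bounds each single term of a decomposition, but leaves open the possibility of many large terms that cancel. Likewise, strict overlap is known to limit covariate imbalance in high dimensions [7], but that result does not describe which collections of adjusted effects can occur.

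This paper develops the Cornfield theory of whole decompositions, for a binary treatment and outcome. Our contributions are as follows.

(i) We find the exact strength of confounding needed for $n$ contributions to reach a given total absolute size (Thm. 1). The bound is sharp already for independent binary confounders.

(ii) For possibly dependent covariates, we show that behavior along a single worst chain controls all $2^k$ adjustment sets. This determines the excess strength $\Gamma-1$ needed for any pattern of Simpson reversals within a factor of three (Thm. 2). It also gives two-sided bounds for numerical tables of effects (Thm. 3).

(iii) We show that independent sources are more constrained. We characterize their decompositions to first order under weak confounding (Thm. 4). At any finite strength, we prove that a bounded number of sources accounts for nearly all variation across adjustment sets (Thm. 5).

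The main tool is a martingale inequality that is sharp for each fixed number of steps (Lem. 1). Its proof uses Burkholder's method of biconcave majorants [3]. For an unrestricted number of steps, sharp exponential and restricted weak-type bounds of this kind are due to Burkholder [3] and Osękowski [15], and we do not claim the limiting martingale bound as new. We are not aware of an earlier finite-step version, which Thms. 1 and 2 need.

## 2 Preliminaries

Consider a structural causal model (SCM) with independent exogenous variables, and let $U_S$ be a subset of them. The partially abducted probability of [18] is

$$P(y\mid x^{U_S})=\mathbb E\big[P(y\mid x,U_S)\big],$$

where the expectation uses the prior law of $U_S$. For $S\subseteq T$, the spurious effect credited to the sources in $T\setminus S$ is

$$\text{Exp-SE}^{U_S,U_T}_x(y)=P(y\mid x^{U_S})-P(y\mid x^{U_T}).$$

Partial abduction thus has the same form as covariate adjustment, and we treat the two together.

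**Definition 1 (Model and spurious table).** A *model* is a joint law of $(W,Z_1,\dots,Z_k,X,Y)$, where $X,Y\in\{0,1\}$ and the other variables take values in standard Borel spaces. The *baseline* $W$ is always adjusted for and may be constant. For $S\subseteq[k]$, write $H_S=(W,Z_S)$ and

$$\tau(S)=\mathbb E\big[P(y\mid x_1,H_S)-P(y\mid x_0,H_S)\big],\qquad \sigma(S)=\tau(\emptyset)-\tau(S).$$

Here $y$ denotes $Y=1$ and $x_i$ denotes $X=i$. We call $\tau(S)$ the *adjusted effect* and $\sigma$ the *spurious table*. In a *source model*, $W,Z_1,\dots,Z_k$ are mutually independent.

If $Z_i=U_i$ and there is no baseline, then $\sigma(S)=\text{Exp-SE}^{\emptyset,U_S}_{x_1}(y)-\text{Exp-SE}^{\emptyset,U_S}_{x_0}(y)$. Our necessary conditions therefore apply to Markovian and Semi-Markovian SCMs, whether or not these effects are identifiable. Conversely, every model is generated by a Markovian SCM in which $\tau([k])$ is the total effect: draw the variables in the order listed.

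**Definition 2 (Strength of confounding).** Let $e(w,z)=P(x_1\mid w,z)$, and assume $0<e<1$. A model has *strength at most $\Gamma$* if, outside a null set,

$$\frac{e(w,z)}{1-e(w,z)}\le\Gamma\,\frac{e(w,z')}{1-e(w,z')}\qquad\text{for all }w,z,z'.$$

This is Rosenbaum's sensitivity parameter [19]. We take $\Gamma$ finite throughout, and write

$$\rho(t)=\frac{1+t}{1-t}.$$

## 3 Limits on a Single Decomposition

We begin with an example in which contributions cancel.

**Example 1 (Cancellation).** Consider the SCM

$$\begin{aligned}
Z_1&\gets\text{Bern}(1/6),\qquad Z_2\gets\text{Bern}(3/20),\\
X&\gets\text{Bern}\big(\eta+16\eta\,(Z_1\vee Z_2)\big),\\
Y&\gets X\,(1-Z_1)\,Z_2,
\end{aligned}$$

with $0<\eta<1/17$. Then $\tau(\emptyset)=3/8$, $\tau(\{1\})=5/8$ and $\tau(\{1,2\})=1/8$. The net bias is $1/4$, while the absolute contributions sum to $3/4$. The strength tends to $17$ as $\eta\to0$.

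If the strength is unrestricted, even the simplest diagram allows essentially any behavior. All proofs are in Appendix A.

**Proposition 1 (Universality).** *Every function $\tau:2^{[k]}\to(-\frac12,\frac12)$ is the adjusted effect of a model with $k$ independent binary confounders and no baseline.*

The question is therefore how much confounding a given behavior requires. For $n\ge1$ and $0\le G<n$, let $s\in[0,1)$ solve $s^2+(n-1)s=G$, and define

$$\Gamma_n(G)=1+\frac{4G}{(1-s^2)^2}\,\rho(s)^{n-1}.\tag{1}$$

This function increases continuously from $1$ to $\infty$.

**Theorem 1 (Exact Cornfield inequality for decompositions).** *In a model of strength at most $\Gamma$, take any chain $S_0\subset\dots\subset S_n$ and put*

$$G=\sum_{j=1}^n\big|\tau(S_j)-\tau(S_{j-1})\big|.$$

*Then $G<n$ and*

$$\Gamma\ \ge\ \Gamma_n(G)\ \ge\ 1+4Ge^{2G}.\tag{2}$$

*Conversely, let $0<G<n$ and $\Gamma>\Gamma_n(G)$. Some model of strength at most $\Gamma$, with $n$ independent binary confounders and no baseline, attains $G$ along the chain $S_j=[j]$. Finally, $\Gamma_n(G)\to1+4Ge^{2G}$ as $n\to\infty$.*

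For $n=1$ the threshold is $\rho(G)^2$. This case is the known sharp bound on total variation distance in terms of the range of a likelihood ratio [4]. For $n=2$ we get $\Gamma_2(3/4)=17$, so Ex. 1 is extremal. A single step of size $3/4$ would need strength at least $49$.

**Corollary 1 (Few large contributions).** *Let $G^*$ solve $1+4G^*e^{2G^*}=\Gamma$, so that $G^*\le\frac12\log\Gamma$. At strength at most $\Gamma$, the vector of contributions has $\ell_1$ norm at most $G^*$ in every order. The same holds for every average over orders, including the Shapley value. At most $G^*/\epsilon$ contributions have size $\epsilon$ or more, whatever the number of confounders.*

## 4 Limits on All Decompositions at Once

The $k!$ orders of adjustment share one underlying distribution. One might therefore expect many constraints that involve several orders. Whether such constraints matter turns out to depend on the independence of the variables being adjusted for.

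### 4.1 Dependent Covariates

**Definition 3 (Simpson pattern).** A *pattern* is a map $\chi:2^{[k]}\to\{-1,+1\}$. A model *produces $\chi$ with margin $\delta$* if $\chi(S)\tau(S)\ge\delta$ for every $S$. Let $\Gamma^*(\chi,\delta)$ be the infimum of the strengths of such models. The *reversal number* of $\chi$ is the largest number of sign changes along a chain of subsets.

Reversals here concern the adjusted effect. The reversals of [6] are required to hold in every stratum, which is a stronger condition. For $0<d<1$, put

$$\Theta_n(d)=\frac{nd}{1-d^2}\,\rho(d)^n.$$

**Theorem 2 (Strength needed for a Simpson pattern).** *Let $0<\delta<\frac12$, and let $\chi$ have reversal number $n\ge1$. Then $\Gamma^*(\chi,\delta)$ depends only on $n$ and $\delta$, and*

$$e\,\Theta_n(2\delta)\ \le\ \Gamma^*(\chi,\delta)-1\ \le\ 8\,\Theta_n(2\delta).\tag{3}$$

*The upper bound holds with finite-valued covariates and no baseline.*

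The two sides of (3) differ by the factor $8/e<3$. Neither the number of covariates nor any other feature of the pattern affects the answer. Each further reversal multiplies the required $\Gamma-1$ by roughly $\rho(2\delta)$.

For numerical tables, the reversal number is replaced by the variation norm of Aumann and Shapley [1].

**Definition 4 (Chain variation).** For a function $\sigma$ on $2^{[k]}$ with $\sigma(\emptyset)=0$, let

$$\|\sigma\|_{\rm ch}=\max_{S_0\subset\dots\subset S_n}\ \sum_j|\sigma(S_j)-\sigma(S_{j-1})|.$$

Let $\Gamma^*(\sigma)$ be the infimum of the strengths of models, with any baseline, whose spurious table is $\sigma$.

**Theorem 3 (Strength needed for a table).** *Let $G=\|\sigma\|_{\rm ch}>0$ and $d=\max\sigma-\min\sigma$.*

*(i) Always, $\Gamma^*(\sigma)\ge1+4Ge^{2G}$.*

*(ii) If $G<1$, then $\Gamma^*(\sigma)\le1+4G/(1-G)^2$.*

*(iii) If $d<1$, then $\Gamma^*(\sigma)\le1+8\Theta_n(d)$ with $n=\lfloor G/d\rfloor+3$. For $d\le\frac12$, this is at most $1+CGe^{(2+d^2)G}$, with $C$ an absolute constant.*

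Bounds (i) and (ii) differ by $O(G^3)$ as $G\to0$. For fixed $G$ and $d\to0$, bound (iii) tends to $1+8Ge^{2G}$. So the chain variation nearly determines the required strength, both for small tables and for tables with many small oscillations.

### 4.2 Independent Sources

By Thm. 1, independence does not reduce the movement possible along one order. It does restrict how different orders fit together.

**Definition 5 (Interaction mass).** Every table has a unique expansion $\sigma(S)=\sum_{\emptyset\ne T\subseteq S}\hat\sigma(T)$. Its *interaction mass* is $\|\sigma\|_{\rm int}=\sum_T|\hat\sigma(T)|$.

The coefficient $\hat\sigma(T)$ is the Harsanyi dividend of $T$. It is the spurious variation removed only when all sources in $T$ are adjusted for. Clearly $\|\sigma\|_{\rm ch}\le\|\sigma\|_{\rm int}$.

**Theorem 4 (Source tables under weak confounding).** *Let $\Gamma>1$ and $\theta=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. For every $k$:*

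*(i) Every $\sigma$ with $\|\sigma\|_{\rm int}<\theta$ is the table of a source model, with a baseline, of strength at most $\Gamma$.*

*(ii) The table of any source model of strength at most $\Gamma$ lies within $4\theta^2$, in every entry, of a table with interaction mass at most $\theta$.*

As $\Gamma\to1$, both kinds of tables thus fill a ball of radius $\theta$, up to errors of smaller order that are uniform in $k$. The norm is chain variation for covariates and interaction mass for sources. Part (ii) is informative only for small $\theta$. The next result holds at every strength.

**Theorem 5 (A few sources govern the table).** *Consider a source model of strength at most $\Gamma$.*

*(i) There are weights $\omega_T\ge0$, with $\sum_T\omega_T\le\frac34\Gamma^2$, such that for all $S\subseteq S'$,*

$$|\tau(S')-\tau(S)|\le\sum_{T\subseteq S',\ T\not\subseteq S}\omega_T.\tag{4}$$

*(ii) For every integer $m\ge1$ there are a set $J$ of at most $m$ sources and a function $\tau_J$ such that*

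$$\Big(2^{-k}\sum_{S\subseteq[k]}\big(\tau(S)-\tau_J(S\cap J)\big)^2\Big)^{1/2}\le\frac{\Gamma^2}{3\sqrt m}.$$

Part (ii) is a junta theorem in the sense of Friedgut [11], and it assumes no sparsity or smoothness of the mechanisms. It describes typical adjustment sets. It does not say that adjusting for $J$ alone removes the bias.

**Example 2 (Majority pattern).** Let $k$ be odd, and let $\chi(S)=+1$ exactly when $|S|>k/2$. The reversal number is one. By Thm. 2, dependent covariates produce $\chi$ with margin $\delta$ at a strength that does not depend on $k$.

For independent sources, fix $S$ of size $(k-1)/2$. Adding any one of the other $(k+1)/2$ sources moves $\tau$ by at least $2\delta$. The corresponding sums in (4) involve disjoint families of sets $T$, so $\frac34\Gamma^2\ge(k+1)\delta$. No fixed strength suffices for all $k$.

## 5 Numerical Illustration

The following values of $\Gamma_n(G)$ are computed from (1).

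| $G$ | $n=1$ | $n=2$ | $n=3$ | $n\to\infty$ |
|---|---|---|---|---|
| 0.10 | 1.494 | 1.489 | 1.489 | 1.489 |
| 0.25 | 2.778 | 2.662 | 2.653 | 2.649 |
| 0.50 | 9.000 | 6.746 | 6.537 | 6.437 |
| 1.00 | impossible | 45.36 | 34.97 | 30.56 |

By Thm. 3, the columns $n=1$ and $n\to\infty$ bracket the strength needed for any table of chain variation $G<1$. For instance, every table with $G=0.25$ has $2.64<\Gamma^*(\sigma)<2.78$, whether it involves two covariates or two thousand.

The results can also give exact answers about reversals. Take a margin of five percentage points and $\Gamma=3$. Three reversals force $G\ge0.3$, and hence $\Gamma>3.18$ by (2). Two reversals are possible at any strength above $19/7<2.72$, by (8) in Appendix A.5 with $t=1/3$. So a pattern can be produced at this margin and strength **if and only if** its reversal number is at most two. At $\Gamma=6$, the same argument with $t=0.22$ gives the threshold four.

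## 6 Conclusions

We determined how much confounding is needed for a spurious decomposition to reach a given total size (Thm. 1). For dependent covariates, the worst chain governs all adjustment sets (Thms. 2 and 3). For independent exogenous sources, further constraints link the different orders (Thms. 4 and 5).

The results concern population risk differences. Sharpness is over all treatment prevalences, and our extremal models approach the bounds as treatment becomes rare. The constructions in Sec. 4.1 use covariates with large state spaces. Exact thresholds at a fixed prevalence or for fixed state spaces remain open, as does a full characterization of source tables under strong confounding.

# Supplementary Material

## A Theorem and Proposition Proofs

We write $P_x$ and $\mathbb E_x$ for probability and expectation conditional on $X=x$.

### A.1 Proof of Prop. 1

Let the $Z_i$ be independent $\text{Bern}(\eta)$ variables. Choose $e(z)$ to be a small multiple of the density of $\text{Bern}(1-\eta)^{\otimes k}$ with respect to $\text{Bern}(\eta)^{\otimes k}$. Among the treated, the $Z_i$ are then independent $\text{Bern}(1-\eta)$ variables. Put $P(y\mid x_0,z)=\frac12$ and $P(y\mid x_1,z)=\frac12+g(z)$.

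The adjusted effect at $S$ is the mean of $g$ under the product law with parameter $\eta$ on $S$ and $1-\eta$ off $S$. This is a linear function of $g$, whose matrix tends to a permutation matrix as $\eta\to0$. For small $\eta$ we can therefore solve for $g$, and the solution takes values in $(-\frac12,\frac12)$. ∎

### A.2 A Finite-Step Martingale Inequality

**Lemma 1.** *Let $m_0,\dots,m_n$ be a martingale with values in $[0,1]$ and $m_0$ constant. Fix signs $\varepsilon_j\in\{\pm1\}$, and put $\Xi=\sum_{j=1}^n\varepsilon_j(m_j-m_{j-1})$. For $0<s<1$ and $A=s^2+(n-1)s$,*

$$\mathbb E(\Xi-A)_+\le\frac{(1-s^2)^2}{4\,\rho(s)^{n-1}}.$$

*Proof.* **Step 1: the majorants.** Put $\lambda=2/(1-s^2)$, and let $h(r)=e^{\lambda r}(1-r)/(1+r)$ on $[0,1]$. Since $(\log h)'=\lambda-2/(1-r^2)$, the function $h$ increases on $[0,s]$ from $1$ to $\kappa:=h(s)$, and $h'(s)=0$. For $j\ge1$ define

$$g_j(u)=\kappa^{j-1}\lambda^{-1}e^{\lambda(u+1)-1}.$$

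The inequality $e^{t-1}\ge t$ gives $g_j(u)\ge(u+1)_+$.

On the strip $|u-v|\le1$, define the symmetric functions

$$F_0=\tfrac12(u+v+1)_+,\qquad R=\tfrac12(u+1)(v+1)+\tfrac18,\qquad B_j=\tfrac12\big(1-|u-v|\big)\,g_j\big(\max(u,v)\big).$$

For $j\ge1$, let

$$F_j=\begin{cases}\min(B_j,R)&\text{if }\max(u,v)\le-\frac12,\\ R&\text{otherwise.}\end{cases}$$

With $z=(u+v+1)/2$, we have

$$R=\tfrac12\big(z+\tfrac12\big)^2+\tfrac18\big(1-(u-v)^2\big)\ge z_+=F_0.\tag{5}$$

Also, since $g_j(-\frac12)\ge\frac12$,

$$\max(u,v)=-\tfrac12\quad\Longrightarrow\quad R=\tfrac14\big(1-|u-v|\big)\le B_j.\tag{6}$$

**Step 2: a concave function between consecutive majorants.** We claim that for every $j\ge1$ and every $u$, some concave $\psi$ on $[u-1,u+1]$ satisfies

$$F_{j-1}(u,\cdot)\le\psi\le F_j(u,\cdot).$$

Write $r=v-u\in[-1,1]$. There are three cases.

*Case $u>-\frac12$.* Take the affine function $\psi=R(u,\cdot)$, using (5) when $j=1$.

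*Case $u\le-\frac12$ and $j=1$.* Take $\psi=\frac12(1+r)(u+1)_+$. This is the chord of the convex function $F_0(u,\cdot)$. Since $R(u,\cdot)$ is affine, (5) gives $F_0\le\psi\le R$.

It remains to check $\psi\le B_1$ when $v\le-\frac12$. For $r\le0$, this follows from $(u+1)_+\le g_1(u)$. For $r\ge0$, it follows from $(v+1)_+\le g_1(v)$ and

$$(1-r)(v+1)-(1+r)(u+1)=-r(u+v+1)\ge0.$$

*Case $u\le-\frac12$ and $j\ge2$.* Define

$$\phi(v)=\begin{cases}\frac12(1+r)\,g_j(u)&r\le s,\\[2pt] \frac12(1+r)\,g_j(u)\,h(r)/\kappa&r\ge s.\end{cases}$$

The two pieces have the same value and derivative at $r=s$. The first is affine. The second is a positive multiple of $(1-r)e^{\lambda r}$, which is concave for $r\ge s$ because $\lambda(1-s)\le2$. Hence $\phi$ is concave. Moreover:

- for $r\le0$, we have $\phi=B_j$;
- for $0\le r\le s$, we have $B_{j-1}=\phi h/\kappa$ and $B_j=\phi h$;
- for $r\ge s$, we have $\phi=B_{j-1}$.

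Since $B_j=\kappa B_{j-1}$, and $1\le h\le\kappa$ on $[0,s]$, it follows that $B_{j-1}\le\phi\le B_j$ everywhere.

Let $\psi=\min(\phi,R)$ for $v\le-\frac12$ and $\psi=R$ for $v>-\frac12$. Then $F_{j-1}\le\psi\le F_j$. On $v\le-\frac12$, the function $\psi-R$ is concave and nonpositive. If $-\frac12$ lies in $[u-1,u+1]$, then $\psi-R$ vanishes there by (6). It is therefore nondecreasing, and its extension by zero is concave. This proves the claim.

**Step 3: iteration.** Let $\Xi_j$ be the partial sums of $\Xi$, and put

$$u_j=\Xi_j-A-m_j,\qquad v_j=\Xi_j-A-(1-m_j).$$

Then $|u_j-v_j|\le1$ and $F_0(u_n,v_n)=(\Xi-A)_+$. At each step one coordinate stays fixed, and the other has an increment of conditional mean zero. Step 2, symmetry and Jensen's inequality give

$$\mathbb E\,F_{n-j}(u_j,v_j)\le\mathbb E\,F_{n-j+1}(u_{j-1},v_{j-1}).$$

Hence $\mathbb E(\Xi-A)_+\le F_n(u_0,v_0)$.

Put $m=\min(m_0,1-m_0)$, so that $\max(u_0,v_0)=-A-m$. We have $me^{-\lambda m}\le1/(e\lambda)$ and $\lambda(1-A)-2=-\lambda(n-1)s$. Therefore, for every $m\in[0,\frac12]$,

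$$B_n(u_0,v_0)=m\,g_n(-A-m)\le\lambda^{-2}\kappa^{n-1}e^{\lambda(1-A)-2}=\lambda^{-2}\rho(s)^{-(n-1)}.$$

The right side is the claimed bound. If $m\ge\frac12-A$, then $F_n\le B_n$ and we are done. Otherwise (5) gives

$$F_n(u_0,v_0)=\tfrac12\big(\tfrac12-A\big)^2+\tfrac12m(1-m).$$

This is at most its value at $m=\frac12-A$. At that point (6) bounds it by $B_n$, and the same estimate applies. ∎

### A.3 Two Constructions

The first construction turns a path of risks into a model. Among the treated, it uses the martingale that either follows the path or is absorbed at $0$ or $1$, familiar from upcrossing problems [9, 14].

**Lemma 2 (Following a path).** *Let $y_0,\dots,y_{n-1}\in(0,1)$ and $y_n\in[0,1]$, with consecutive values distinct. Put*

$$K_j=\max\Big(\frac{y_j}{y_{j-1}},\frac{1-y_j}{1-y_{j-1}}\Big),\qquad K=\prod_{j=1}^nK_j.$$

*Let $0<a<1$, $c\in[0,1]$ and $\Gamma>1+Ka/(1-a)$. Some model with $n$ independent binary confounders, no baseline and strength at most $\Gamma$ satisfies*

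$$\tau([j])=(1-a)y_0+ay_j-c,\qquad j=0,\dots,n.$$

*Proof.* Let $b_j=0$ if $y_j>y_{j-1}$ and $b_j=1$ otherwise, and let $b_{n+1}=y_n$. Then

$$y_{j-1}=y_j/K_j+(1-1/K_j)\,b_j.$$

We first use one confounder $I\in\{1,\dots,n+1\}$. Among the treated, set $P_1(I>j)=(K_1\cdots K_j)^{-1}$ and $P_1(y\mid I=j)=b_j$. Backward induction gives $P_1(y\mid I>j)=y_j$.

Choose $\alpha\in(a,1)$. Among the untreated, give $I$ the law $(1-\alpha)P_1+\alpha\,\delta_{n+1}$, where $\delta_{n+1}$ is a point mass, and set $P_0(y\mid I)=c$. Let $P(x_0)=a/\alpha$. The population law of $I$ is then $(1-a)P_1+a\,\delta_{n+1}$.

The likelihood ratio $P_0(I)/P_1(I)$ takes the values $1-\alpha$ and $1-\alpha+\alpha K$. The strength is thus $1+K\alpha/(1-\alpha)$, which is at most $\Gamma$ when $\alpha$ is close to $a$.

Now adjust for $\min(I,j+1)$. The treated risk given this variable has $P_1$-mean $y_0$, and it equals $y_j$ when $I=n+1$. Its population mean is therefore $(1-a)y_0+ay_j$.

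Finally, take independent bits with $P(Z_j=1)=P(I=j\mid I\ge j)$. Let $I$ be the first index with $Z_j=1$, or $n+1$ if there is none, and generate $(X,Y)$ from $I$ as above. The law of $(X,Y)$ given $Z_{[j]}$ depends only on $\min(I,j+1)$, which proves the formula. ∎

The second construction spreads one chain over all subsets. It uses the secret sharing scheme of Ito, Saito and Nishizeki [13].

**Lemma 3 (Lifting a chain).** *Take a model of strength at most $\Gamma$ and a chain $S_0\subset\dots\subset S_n$. Let $N:2^{[k']}\to\{0,\dots,n\}$ be nondecreasing. Some model with $k'$ covariates, baseline $H_{S_{N(\emptyset)}}$ and strength at most $\Gamma$ has adjusted effects $\tau'(S)=\tau(S_{N(S)})$.*

*Proof.* Encode $D_j=H_{S_j}$ as a binary sequence, of finite length if the model is finite. For each nonempty $T\subseteq[k']$, draw shares $(\xi_{T,i})_{i\in T}$ uniformly, subject to their sum modulo two being $D_{N(T)}$. Use fresh randomness for each $T$. Set $Z'_i=(\xi_{T,i})_{T\ni i}$ and $W'=D_{N(\emptyset)}$.

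The variable $H'_S=(W',Z'_S)$ determines $D_{N(S)}$. If $T\subseteq S$, the shares of $T$ encode $D_{N(T)}$, which is a function of $D_{N(S)}$. If $T\not\subseteq S$, the visible shares of $T$ are independent uniform noise. Thus $(X,Y)$ is independent of $H'_S$ given $D_{N(S)}$, which proves the formula.

Within each value of $W'$, every new propensity is an average of old propensities with the same value of $W$. So the strength does not increase. ∎

We use two further operations. Replacing $Y$ by $1-Y$ negates $\tau$ and $\sigma$. Choosing one of several models at random, and recording the choice in the baseline, averages their tables and preserves any common bound on their strengths.

### A.4 Proof of Thm. 1 and Cor. 1

*Necessity.* We may assume $\Gamma>1$, since $\Gamma=1$ follows by taking a limit. Choose $A\in(0,n)$ with $\Gamma_n(A)=\Gamma$. We must show $G\le A$. By (1), Lem. 1 reads $\mathbb E(\Xi-A)_+\le A/(\Gamma-1)$.

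Let $L$ be any random variable with $\mathbb EL=1$ and $\ell\le L\le\Gamma\ell$ for some constant $\ell$. Since $\mathbb E\,\Xi=0$,

$$\mathbb E[L\,\Xi]=\mathbb E\big[(L-\ell)(\Xi-A)\big]+A(1-\ell)\le(\Gamma-1)\,\ell\,\frac{A}{\Gamma-1}+A(1-\ell)=A.\tag{7}$$

Let $\varepsilon_j$ be the sign of $\tau(S_j)-\tau(S_{j-1})$, chosen arbitrarily if this is zero. Condition on $H_{S_0}$, and write $p$ for the treatment probability in that stratum.

The risks $m_j=P(y\mid x_1,H_{S_j})$ form a $P_1$-martingale. The likelihood ratio $L=dP_0/dP_1$ of $H_{[k]}$ is proportional to the inverse odds of treatment, so (7) applies under $P_1$. Hence

$$\mathbb E\,\Xi=p\,\mathbb E_1\Xi+(1-p)\,\mathbb E_1[L\,\Xi]\le(1-p)A.$$

The same argument for the untreated risks, with signs $-\varepsilon_j$, gives the bound $pA$. Adding the two bounds and averaging over $H_{S_0}$ gives $G\le A$.

*The limit.* The second inequality in (2) follows from

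$$(n-1)\log\rho(s)-2\log(1-s^2)\ge2(n-1)s+2s^2=2G.$$

For fixed $G$ we have $s=O(1/n)$, and the difference between the two sides is $O(ns^3)\to0$.

*Sharpness.* Given $G$, take $s$ as in (1), and put $\beta=(1+s)/2$ and $y_0=(1-s^2)/2$. Let $y_1,\dots,y_{n-1}$ be $\beta,1-\beta,\beta,\dots$. Let $y_n=1$ for odd $n$ and $y_n=0$ for even $n$.

For $n\ge2$, this path has length $(\beta-y_0)+(n-2)s+\beta=G+y_0$, and

$$K=\frac{\beta}{y_0}\cdot\rho(s)^{n-2}\cdot\frac1{1-\beta}=\frac{\rho(s)^{n-1}}{y_0}.$$

Both final expressions also hold for $n=1$. Apply Lem. 2 with $a=G/(G+y_0)$. The absolute contributions sum to $G$, and

$$1+\frac{Ka}{1-a}=1+\frac{G\,\rho(s)^{n-1}}{y_0^2}=\Gamma_n(G).$$

Cor. 1 follows from (2), convexity of the $\ell_1$ norm, and the inequality $e^{2G}\le1+2Ge^{2G}$. ∎

### A.5 Proof of Thm. 2

*Dependence on $n$ alone.* Suppose a model produces $\chi$ with margin $\delta$. Choose a chain $S_0\subset\dots\subset S_n$ on which $\chi$ alternates.

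Let $\chi'$ be any pattern, on any number of covariates, with reversal number at most $n$. Let $N(S)$ be the largest number of sign changes of $\chi'$ on a chain from $\emptyset$ to $S$. Then $N$ is nondecreasing, $N\le n$, and $\chi'(S)=\chi'(\emptyset)(-1)^{N(S)}$. By Lem. 3, after flipping $Y$ if necessary, $\chi'$ is produced with the same margin and no greater strength. Exchanging the roles of two patterns with equal reversal numbers proves the claim.

*Lower bound.* Put $d=2\delta$. The alternating chain has $G\ge nd$, so $\Gamma\ge\Gamma_n(nd)$. Define

$$A(t)=t^2+(n-1)t,\qquad\Phi(t)=(n-1)\log\rho(t)-2\log(1-t^2).$$

Then $\Phi'(t)=2A'(t)/(1-t^2)$. The solution of $A(s)=nd$ has $s\ge d$, so

$$\Phi(s)-\Phi(d)\ge\frac{2\,(nd-A(d))}{1-d^2}=\frac{2d}{1+d}.$$

Consequently,

$$\Gamma_n(nd)-1=4nd\,e^{\Phi(s)}\ge\frac{4e^{2d/(1+d)}}{(1+d)^2}\,\Theta_n(d)\ge e\,\Theta_n(d).$$

The last step holds because the prefactor decreases on $[0,1]$ and equals $e$ at $d=1$.

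*Upper bound.* Choose $t\in(d,1)$. Apply Lem. 2 with $y_j=\frac12\big(1-(-1)^jt\big)$, $a=d/t$ and $c=(1-a)y_0+a/2$. This gives a *zigzag model*, with $\tau([j])=-(-1)^jd/2$, at any strength above

$$1+\frac{d}{t-d}\,\rho(t)^n.\tag{8}$$

Choose $t$ so that $\rho(t)=(1+1/n)\rho(d)$. Then

$$t-d=\frac{2\,(\rho(t)-\rho(d))}{(\rho(t)+1)(\rho(d)+1)}\ge\frac{2\rho(d)}{(n+1)(\rho(d)+1)^2}=\frac{1-d^2}{2(n+1)}.$$

So (8) is at most $1+2(1+1/n)^{n+1}\Theta_n(d)\le1+8\Theta_n(d)$. Lift the zigzag model to $\chi$ as in the first paragraph. Since $N(\emptyset)=0$, the lifted model has no baseline, and its covariates are finite. ∎

### A.6 Proof of Thm. 3

Part (i) is Thm. 1 applied to a maximizing chain.

For the other parts we use the Jordan decomposition of [1]. Let $v(S)$ be the largest variation of $\sigma$ along a chain from $\emptyset$ to $S$. For $S\subseteq S'$ we have $v(S')-v(S)\ge|\sigma(S')-\sigma(S)|$. The functions $\sigma^\pm=(v\pm\sigma)/2$ are therefore nondecreasing. They vanish at $\emptyset$ and satisfy

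$$\sigma=\sigma^+-\sigma^-,\qquad\sigma^+([k])+\sigma^-([k])=G.$$

*Part (ii).* Decompose $\sigma^\pm$ into their level sets. This writes $\sigma$ as a convex combination of tables $\pm G\,N$, where each $N:2^{[k]}\to\{0,1\}$ is nondecreasing and $N(\emptyset)=0$. By Thm. 1 with $n=1$ and Lem. 3, each such table occurs at any strength above $\Gamma_1(G)=1+4G/(1-G)^2$. Mix these models through the baseline.

*Part (iii).* Let $q(S)=(\max\sigma-\sigma(S))/d\in[0,1]$. For $\zeta$ uniform on $[0,1)$, put

$$N_\zeta(S)=\Big\lfloor\zeta+q(\emptyset)+\frac{\sigma^-(S)}d\Big\rfloor+\Big\lfloor\zeta+\frac{\sigma^+(S)}d\Big\rfloor.$$

Each $N_\zeta$ is nondecreasing and takes values in $\{0,\dots,n\}$. The arguments of the two floors differ by $q(S)$. The floors thus differ by one with probability $q(S)$ and are otherwise equal. So $N_\zeta(S)$ is odd with probability $q(S)$.

Lift the zigzag model along each of the finitely many maps $N_\zeta$, and mix. The adjusted effect is $-d/2+d\,q(S)$, whose spurious table is $\sigma$. The bound $1+8\Theta_n(d)$ follows from A.5.

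For the last assertion, compare the chains $\emptyset\subseteq S\subseteq[k]$ through a maximizer and through a minimizer of $\sigma$. Their variations sum to at least $2d$, so $d\le G$ and $nd\le4G$. For $d\le\frac12$ we also have $\log\rho(d)\le2d+d^3$ and $\rho(d)\le3$. Hence $\Theta_n(d)\le144\,Ge^{(2+d^2)G}$. ∎

### A.7 Proof of Thm. 4

Note that $\Gamma=\Gamma_1(\theta)$.

*Part (i).* Let $M=\|\sigma\|_{\rm int}$, which we may assume is positive. Since $\Gamma>\Gamma_1(M)$, Thm. 1 gives a model of strength at most $\Gamma$ with one binary confounder $Z'$ and spurious effect $M$. Flipping $Y$ gives spurious effect $-M$.

Let $Z_1,\dots,Z_k$ be independent and uniform on $[0,1)$. Independently, let $W=T$ with probability $|\hat\sigma(T)|/M$. Given $W=T$, set $Z'=1$ when the fractional part of $\sum_{i\in T}Z_i$ is below the required probability of $Z'=1$. Generate $(X,Y)$ from $Z'$, using the model whose spurious effect has the sign of $\hat\sigma(T)$.

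In this stratum, $Z_S$ determines $Z'$ if $T\subseteq S$, and is independent of $(Z',X,Y)$ otherwise. Averaging over $W$ gives the table $\sum_{T\subseteq S}\hat\sigma(T)=\sigma(S)$.

*Part (ii).* By convexity we may condition on $W$. We use two facts.

First, two laws whose density ratio varies by a factor of at most $\Gamma$ have total variation distance at most $\theta$. This is (7) with $n=1$.

Second, a square-integrable function $f$ of independent variables has an orthogonal Hoeffding decomposition $f=\sum_Tf^T$, for which $f_S:=\mathbb E[f\mid Z_S]=\sum_{T\subseteq S}f^T$. Components with different indices are orthogonal, even for different functions [10].

Fix $x$, and put

$$f=\frac{P(x\mid Z)}{P(x)},\qquad g=P(y\mid x,Z)-\tfrac12,\qquad\nu_S=\frac{(fg)_S}{f_S}=P(y\mid x,Z_S)-\tfrac12.$$

Since $\mathbb E[f_S\nu_S]=\nu_\emptyset$, the table of arm $x$ is

$$\sigma_x(S):=\nu_\emptyset-\mathbb E\,\nu_S=\mathbb E[(f_S-1)\,\nu_S].$$

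We approximate it by

$$\tilde\sigma_x(S):=\mathbb E[(f_S-1)\,g_S]=\sum_{\emptyset\ne T\subseteq S}\mathbb E[f^Tg^T].$$

We have $\sigma=\sigma_1-\sigma_0$, and we set $\tilde\sigma=\tilde\sigma_1-\tilde\sigma_0$.

By Cauchy–Schwarz, $\|\tilde\sigma_x\|_{\rm int}\le\frac12\operatorname{sd}(f)$. Let $[a,b]$ be the essential range of the propensity, and let $p=P(x_1)$. Then

$$b-a=b(1-a)-a(1-b)\le(\Gamma-1)\,a(1-b)\le(\Gamma-1)\,p(1-p).$$

The propensity has standard deviation at most $(b-a)/2$, so

$$\|\tilde\sigma\|_{\rm int}\le\frac{b-a}4\Big(\frac1p+\frac1{1-p}\Big)\le\frac{\Gamma-1}4=\frac\theta{(1-\theta)^2}.$$

The function $f$ varies by a factor of at most $\Gamma$, because risk ratios are bounded by odds ratios. Applying the first fact given $Z_S$ yields $|\nu_S-g_S|\le\theta$. Applying it to the laws of $Z$ under $P_0$ and $P_1$ yields

$$\mathbb E|f_S-1|\le\mathbb E|f-1|=2\,(1-P(x))\,d_{\rm TV}(P_0,P_1)\le2\,(1-P(x))\,\theta.$$

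Summing over $x$ gives $|\sigma-\tilde\sigma|\le2\theta^2$ and $|\tilde\sigma|\le\theta$. The table $(1-\theta)^2\tilde\sigma$ therefore has interaction mass at most $\theta$ and lies within $4\theta^2$ of $\sigma$. ∎

### A.8 Proof of Thm. 5

*Part (i).* Condition on $W$, fix $x$, and keep the notation of A.7. Rescale $f$ so that $1\le f\le\Gamma$, which leaves $\nu_S$ unchanged. Put $h=fg$, so that $|h|\le\Gamma/2$. Let $\Delta$ denote the increment from $S$ to $S'$.

From $h_S=f_S\nu_S$ we obtain

$$\mathbb E[f_{S'}\,\Delta\nu\mid Z_S]=0,\qquad f_S\,\Delta\nu=\Delta h-\nu_{S'}\,\Delta f.$$

The first identity gives $\mathbb E\,\Delta\nu=-\mathbb E[\Delta f\,\Delta\nu/f_S]$. Using the second, together with $f_S\ge1$ and $|\nu_{S'}|\le\frac12$, we get

$$|\mathbb E\,\Delta\nu|\le\mathbb E\Big[|\Delta f|\big(|\Delta h|+\tfrac12|\Delta f|\big)\Big]\le\mathbb E(\Delta f)^2+\tfrac12\mathbb E(\Delta h)^2.$$

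By orthogonality, the right side equals

$$\sum_{T\subseteq S',\ T\not\subseteq S}\Big(\|f^T\|_2^2+\tfrac12\|h^T\|_2^2\Big).$$

Over all nonempty $T$, these weights sum to $\operatorname{Var}f+\frac12\operatorname{Var}h\le\frac38\Gamma^2$. Add the weights of the two arms, average over $W$, and set $\omega_\emptyset=0$.

*Part (ii).* Let $S$ be uniformly random, and put $D_i=\tau(S\cup\{i\})-\tau(S\setminus\{i\})$. By (4) and Minkowski's inequality,

$$\|D_i\|_2\le a_i:=\sum_{T\ni i}\omega_T\,2^{-(|T|-1)/2}.$$

Every positive integer $t$ satisfies $t\,2^{-(t-1)/2}\le\frac32$. Hence $\sum_ia_i\le B:=\frac98\Gamma^2$.

The case $m\ge k$ is trivial. Otherwise, let $J$ index the $m$ largest $a_i$, and let $b$ be their sum. Then

$$\sum_{i\notin J}a_i^2\le\frac bm\,(B-b)\le\frac{B^2}{4m}.$$

For a function of independent fair bits, the Efron–Stein inequality [10] bounds the variance by $\frac14\sum_i\|D_i\|_2^2$. Apply it conditionally on $S\cap J$, with $\tau_J=\mathbb E[\tau(S)\mid S\cap J]$. This gives

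$$\mathbb E(\tau-\tau_J)^2\le\frac14\sum_{i\notin J}a_i^2\le\frac{B^2}{16m}\le\frac{\Gamma^4}{9m}.\qquad∎$$
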